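# How many rounds does it take to break the dependency in distributed detection?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hanna, Li, Fragouli and Diggavi asked whether sensors with dependent observations can exchange a few bits and then be treated as conditionally independent. We answer this question in the worst case over distributions of bounded conditional total correlation. Our criterion is that, given the hypothesis and the whole exchange, the outputs of any $B$-bit local quantizers are $\epsilon$-close to independent. A number of bits that does not depend on the alphabets always suffices, and it is governed by the number $t$ of broadcast rounds. For deterministic protocols, fixed $B$ and a fixed number $N$ of sensors, there are three regimes as $\epsilon\to0$. With unlimited rounds, the cost is $\Theta(\epsilon^{-2})$. For every fixed $t\ge N-1$, it is an $(N-2)$-fold exponential of $\epsilon^{-\Theta(1)}$. For $t\le N-2$, it is a tower of exponentials of height $\epsilon^{-\Theta(1)}$. In particular, one simultaneous exchange is order-optimal for two sensors, but can require a tower of bits for three.**

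## I. Introduction

In distributed detection, $N$ sensors send short descriptions of their observations to a fusion center, which decides on a hypothesis. The problem is well understood when the observations are independent given the hypothesis. For two hypotheses, for instance, it is optimal to quantize the local likelihood ratios [2]. With dependent observations this structure is lost, even in Gaussian noise [3], and the design problem is NP-complete [4].

Hanna, Li, Fragouli and Diggavi [1] proposed to reduce the dependent case to the independent one. Each sensor first broadcasts a few bits. All nodes then condition on these bits and run a scheme designed for independent observations. Their work characterizes when one such exchange gives exact independence, and shows that finding the best exchange is NP-hard. It leaves open whether the reduction is available for general distributions, and at what cost.

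In this paper we show that an approximate reduction is always available when the total correlation is bounded, and we determine how its worst-case cost grows. The answer has a sharp threshold at $N-1$ rounds of communication.

**Contributions.** We require $\epsilon$-independence of the $B$-bit messages sent after the exchange, for every choice of quantizers (Definition 1). For fixed $N$ and $B$, and a fixed bound on the total correlation, we prove the following.

- With unlimited rounds, $\Theta(\epsilon^{-2})$ bits are necessary and sufficient. For finite alphabets and fixed parameters, such a protocol can be found in polynomial time.
- With $N-1$ rounds, an $(N-2)$-fold exponential number of bits suffices. No fixed number of additional rounds removes even one of these exponentials.
- With at most $N-2$ rounds, a tower of height $\epsilon^{-\Theta(1)}$ is necessary and sufficient.
- The lower bounds for $N\ge3$ and fixed $t$ also hold for a purely operational goal: making the naive Bayes detector nearly optimal.

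The lower bounds for a fixed number of rounds (Theorem 4) are the main technical result.

**Related Work.** The framework of [5] assumes a hidden variable that makes the observations independent, but the sensors do not compute it. Tyagi [6] studies interaction that makes two sources conditionally independent, at the level of rates for long i.i.d. blocks. Our problem has a single observation per sensor and arbitrary alphabets.

The closest techniques come from regularity lemmas [7], [8], in particular Tao's information-theoretic version [9] and the cylinder lemma of Duke, Lefmann and Rödl [10]. Our upper bounds adapt their potential argument, which also underlies correlation rounding [11]. Regularity has recently been used to design communication protocols efficiently [12].

Gowers [13] proved that regular partitions can require tower size; see also [14]–[16]. We borrow his idea of exponentially growing levels, each indexing the next. These lower bounds do not imply ours, for two reasons. First, they concern grid partitions, which correspond to one round. Second, they ask each cell to look uniform, whereas we only ask it to look like a product. For two sensors this difference removes the tower altogether. Our construction also draws on pointer chasing [17] and alternating extraction [18]. To our knowledge, both the threshold at $N-1$ rounds and the exact height $N-2$ are new.

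## II. System Model and Objective

We write $X_{>i}=(X_{i+1},\dots,X_N)$, and $X_{-i}$ for all observations except $X_i$. Total variation distance is denoted by $\mathrm{TV}$. Relative entropy $\mathrm{KL}$ and mutual information are in nats, and $\log$ has base 2. Let $\exp_0(x)=x$, $\exp_{k+1}(x)=2^{\exp_k(x)}$ and $\mathrm{twr}(x)=\exp_{\lceil x\rceil}(1)$. A *box* is a product set $A_1\times\dots\times A_N$.

**Detection problem.** The hypothesis $C$ takes $M<\infty$ values. Sensor $i$ observes $X_i$, which lies in a standard Borel space, and all nodes know the law $P$ of $(C,X)$. We measure dependency by the conditional total correlation

$$\mathrm{TC}(X|Z)=\mathbb E\,\mathrm{KL}\Big(P_{X|Z}\,\Big\|\,\prod_iP_{X_i|Z}\Big)=\sum_{i<N}I(X_i;X_{>i}|Z).$$

Replacing $\prod_iP_{X_i|Z}$ by another product law can only increase the relative entropy. We assume throughout that $\mathrm{TC}(X|C)\le J$.

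**Exchange.** Protocols are deterministic. In each round, all sensors simultaneously broadcast binary strings, which may be empty. Each string is a function of the sender's observation and of the earlier rounds, and its length is determined by the earlier rounds. Let $G_r$ be the transcript of the first $r$ rounds, and $G$ the whole transcript.

The *cost* is the largest total number of bits sent, so a protocol of cost $R$ has at most $2^R$ transcripts. The inputs that produce a given transcript form a box, which we call a *cell*. The model of [1] is the case of one round.

After the exchange, sensor $i$ sends $U_i=u_i(X_i,G)\in\{0,1\}^B$, and the fusion center decides from $(G,U)$. A *design* consists of the quantizers $u_i$ and the decision rule.

**Objective.** Let $\tilde P$ be the *independent model*. It gives $(C,G)$ its true law and, given $(C,G)$, draws the $X_i$ independently from their true conditional marginals.

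**Definition 1.** *A protocol **$\epsilon$-breaks the dependency** if*

$$\Delta_B(G):=\sup_{u_1,\dots,u_N}\mathrm{TV}\big(P_{C,G,U},\tilde P_{C,G,U}\big)\le\epsilon .$$

This gives the reduction sought in [1]. Every design has the same error probability under $P$ and $\tilde P$, up to $\epsilon$. Hence a design that is optimal for the independent model is within $2\epsilon$ of the best design for the true model, whether or not the latter uses $G$.

**Observation.** Some bound on the dependency is needed. If $X_1=X_2$ is uniform on $[0,1]$, then every cell of positive probability carries a common fair bit, so $\Delta_1(G)\ge1/2$.

It is also necessary to look at messages rather than raw observations. Let $(X_1,X_2)$ be a uniformly random orthogonal pair in $\mathbb F_2^n$, so that the total correlation is at most $\ln2$. For a protocol of cost $n/8$, all but $2^{-n/8}$ of the mass lies in cells of probability at least $2^{-n/4}$. In such a cell, the marginals have atoms of mass at most $2^{1-3n/4}$. The Hadamard matrix has norm $2^{n/2}$, so independent draws from these marginals are orthogonal with probability at most $1/2+2^{-n/4}$. The raw observations thus remain at distance at least $1/2-o(1)$ from the independent model.

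**Main result.** Let $R_t(\epsilon)$ be the least $R$ such that every problem with $\mathrm{TC}(X|C)\le J$ has an $\epsilon$-breaking protocol with at most $t$ rounds and cost at most $R$. We write $t=\infty$ when the rounds are unrestricted.

**Theorem 1.** *Fix $N\ge2$, $B\ge1$, $J>0$ and $t$. As $\epsilon\to0$,*

$$R_t(\epsilon)=\begin{cases}\mathrm{twr}\big(\epsilon^{-\Theta(1)}\big),&1\le t\le N-2,\\[2pt] \exp_{N-2}\big(\epsilon^{-\Theta(1)}\big),&N-1\le t<\infty,\\[2pt] \Theta(\epsilon^{-2}),&t=\infty.\end{cases}$$

*For $N=2$, we have $R_t(\epsilon)=\Theta(\epsilon^{-2})$ for every $t\ge1$. The implied constants may depend on $N,B,J,t$.*

Section III proves the upper bounds, and Sections IV–VI prove the lower bounds.

## III. Protocols that Break the Dependency

**Lemma 1.** *If each $V_i$ is a finite-valued function of $(X_i,Z)$, then*

$$\mathrm{TC}(X|Z)\ge \mathrm{TC}(V|Z)+\mathrm{TC}(X|Z,V).$$

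*Proof.* Fix $Z$. The chain rule gives

$$\mathrm{KL}\Big(P_X\Big\|\prod_iP_{X_i}\Big)=\mathrm{KL}\Big(P_V\Big\|\prod_iP_{V_i}\Big)+\mathbb E\,\mathrm{KL}\Big(P_{X|V}\Big\|\prod_iP_{X_i|V_i}\Big).$$

The last term is at least $\mathrm{TC}(X|V)$. □

In particular, no round of a protocol increases the total correlation.

**Theorem 2.** *Let $\mathrm{TC}(X|C)\le J$ and $k=\lceil J/(2\epsilon^2)\rceil$. The dependency can be $\epsilon$-broken*

1. *in $k$ rounds, at cost at most $NBk$;*
2. *in $N-1$ rounds, at cost at most $\exp_{N-2}(3NBk)$;*
3. *in one round, at cost at most $\exp_{k-1}(3NB)$.*

*Proof.* For $\lambda\ge1$, let $\psi_\lambda(R)=R+\lambda2^R$. Then $\psi_\lambda(R)+2\lambda\le(1+3\lambda)2^R\le2^{R+2\lambda}$. Hence the $j$-th iterate satisfies

$$\psi_\lambda^{(j)}(0)\le\exp_{j-1}(3\lambda).\tag{1}$$

*1)* Start with the empty protocol. If $\Delta_B(G)>\epsilon$, Pinsker's inequality gives quantizers with $\mathrm{TC}(U|C,G)>2\epsilon^2$. Broadcast $U$ in a new round. By Lemma 1, $\mathrm{TC}(X|C,G)$ falls by more than $2\epsilon^2$. This can happen at most $k$ times.

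*2)* In round $i\le N-1$, only sensor $i$ speaks, and we call its message $g_i$. Let $\lambda=NBk$, $\Sigma_N=0$ and $\Sigma_i=\psi_\lambda(\Sigma_{i+1})$. The message $g_i$ will have $\Sigma_i-\Sigma_{i+1}$ bits, so that $g_{>i}$ has $\Sigma_{i+1}$ bits.

Given $g_{<i}$, we build $g_i$ from the empty string. As long as some function $V$ of $(X_i,g_{<i})$ with $B2^{\Sigma_{i+1}}$ bits satisfies

$$I(V;X_{>i}\mid C,g_{\le i})>2\epsilon^2/N,\tag{2}$$

we append $V$ to $g_i$. By the chain rule, the left sides of (2) add up to at most $I(X_i;X_{>i}|C,g_{<i})\le J$. So there are at most $Nk$ steps, and we can pad $g_i$ to its prescribed length.

Now take any quantizers. Let $V_i$ be the table of $u_i(X_i,g_{\le i},\gamma)$ over all values $\gamma$ of $g_{>i}$. Given $G$, this table determines $U_i$. Also, $(U_{>i},g_{>i})$ is a function of $(X_{>i},g_{\le i})$. Therefore

$$I(U_i;U_{>i}|C,G)\le I(V_i;U_{>i},g_{>i}|C,g_{\le i})\le I(V_i;X_{>i}|C,g_{\le i})\le 2\epsilon^2/N .$$

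Summing over $i$ gives $\mathrm{TC}(U|C,G)\le2\epsilon^2$, and Pinsker's inequality gives $\Delta_B(G)\le\epsilon$. The cost $\Sigma_1$ is bounded by (1).

*3)* Proceed as in 1), but do not open a new round. Instead, sensor $i$ appends to its message the table of $u_i(X_i,\gamma)$ over all current transcripts $\gamma$. The new transcript determines $(G,U)$. By Lemma 1, applied first to $U$ and then to the tables, the total correlation again falls by more than $2\epsilon^2$. Each of the at most $k$ steps raises the cost from $R$ to at most $\psi_{NB}(R)$, so (1) applies. □

Finding an optimal exchange is NP-hard in the formulation of [1]. In contrast, an exchange that meets our worst-case bound can be found efficiently.

**Proposition 1.** *For finite alphabets and fixed $N,M,B,J,\epsilon$, an $\epsilon$-breaking protocol of cost $O(N^3M4^BJ/\epsilon^2)$, with unrestricted rounds, can be computed in time polynomial in the size of the probability table.*

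*Proof.* For each value of $(C,G)$, let $\kappa_i$ be the maximum of

$$|P(X_i\in A,X_{-i}\in A')-P(X_i\in A)P(X_{-i}\in A')|$$

over all sets $A,A'$, under the conditional law. This is the cut norm of a matrix. The algorithm of Alon and Naor [19] finds, in polynomial time, sets that achieve a value $\hat\kappa_i\ge\alpha\kappa_i$, where $\alpha>0$ is an absolute constant.

Replacing the $U_i$ by independent copies one at a time shows that $\Delta_B(G)\le2^B\sum_i\mathbb E\kappa_i$. So we may stop once $\sum_i\mathbb E\hat\kappa_i\le\alpha2^{-B}\epsilon$. Otherwise, each sensor broadcasts the indicators of its $M$ sets $A$ for the current cell. By the chain rule and Pinsker's inequality, $\sum_iI(X_i;X_{-i}|C,G)$ then falls by at least $2\sum_i\mathbb E\hat\kappa_i^2\ge2\alpha^24^{-B}\epsilon^2/N$. This sum is initially at most $NJ$, and each round costs $NM$ bits. □

## IV. Lower Bound for Unlimited Rounds

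**Theorem 3.** *For $N\ge2$ and $\epsilon\le1/650$, we have $R_\infty(\epsilon)\ge\frac1{100}\lfloor J/(65\epsilon)^2\rfloor$.*

*Proof.* Let $\theta=65\epsilon\le0.1$ and $n=\lfloor J/\theta^2\rfloor$, and assume $n\ge1$. Two sensors observe $Y,Y'\in\{\pm1\}^n$, and the others observe constants. There are two equally likely hypotheses. Under the first, $(Y,Y')$ is uniform. Under the second, its law is proportional to $e^{\theta\langle y,y'\rangle}$. We work under the second hypothesis. Each pair $(Y_k,Y'_k)$ has mutual information at most $\theta^2$, so the total correlation is at most $J$.

Take a protocol of cost at most $n/100$. We first show that much of the mutual information survives, using a conditioning that is standard in information complexity [20]; sharper bounds of this kind appear in [21]. Let $Z_k=(G,Y_{<k},Y'_{>k})$. With entropies in bits,

$$\sum_kH(Y_k|Z_k)\ge H(Y|G,Y')\ge0.975\,n,$$

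and the same bound holds for the $Y'_k$. By Markov's inequality, with probability at least $1/2$ over $Z_k$ and a uniform $k$, both bits have conditional entropy at least $0.9$. Their marginal probabilities then lie in $[0.3,0.7]$.

Since cells are boxes, the law $p$ of $(Y_k,Y'_k)$ given $Z_k$ has the form $\alpha(y)\beta(y')e^{\theta yy'}$. Its determinant is $d=p_{++}p_{--}(1-e^{-4\theta})\ge0$. Each diagonal entry of $p$ exceeds the product of its marginals by $d$. On the event above, we thus have $d\ge0.21^2\cdot3\theta\ge\theta/8$. The distance from $p$ to the product of its marginals is $2d$, so Pinsker's inequality gives

$$I(Y;Y'|G)\ge\sum_kI(Y_k;Y'_k|Z_k)\ge n\theta^2/16 .$$

Next we show that single bits detect this dependency. In a cell, let $Q$ be the conditional law and $\tilde Q$ the product of its marginals. Then $\ln(Q/\tilde Q)$ equals $\theta\langle y,y'\rangle$ plus a function of $y$ plus a function of $y'$. Hence

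$$\mathrm{KL}(Q\|\tilde Q)\le\mathrm{KL}(Q\|\tilde Q)+\mathrm{KL}(\tilde Q\|Q)=\theta\sum_k\mathrm{Cov}_Q(Y_k,Y'_k).$$

So some $k$ has $\mathbb E\,\mathrm{Cov}(Y_k,Y'_k|G)\ge\theta/16$. For two signs, the distance to the product of the marginals is half the absolute covariance. Accounting for the prior, $\Delta_1(G)\ge\theta/64>\epsilon$. □

## V. A Hard Problem for a Fixed Number of Rounds

The *naive Bayes detector* is the maximum a posteriori rule of $\tilde P$, applied to $G$ and the unquantized observations. If $G$ made the observations exactly conditionally independent, no further information from the sensors could improve it.

**Theorem 4.** *Fix $N\ge3$ and $t\ge1$. There is $K=K(N,t)$ such that the following holds for all large $n$. Let $h=n$ if $t\le N-2$, and $h=N-1$ otherwise. There is a binary problem on finite alphabets with $\mathrm{TC}(X|C)\le1/n$ for which every $t$-round protocol of cost at most $\exp_{h-1}(n)$ satisfies:*

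1. *$\Delta_1(G)\ge n^{-K}$;*
2. *there are bits $U_i=u_i(X_i,G)$ such that overruling the naive Bayes detector whenever all $U_i=1$ lowers its error probability by at least $n^{-K}$.*

The idea is as follows. Each sensor holds strings at $h$ levels of exponentially growing length. A disclosed string serves as a seed, which selects hashes of longer strings held by other sensors. We make two of these hashes dependent, so that one of their owners has to disclose its hash. That sensor can wait for the seed, which takes a round. Alternatively, it can answer for all seeds at once, which discloses the longer string and recreates the problem one level higher. We place all the dependency on one sparse set, so that different levels cannot cancel each other.

**Two tools.** Both are standard [22], [23], and we include their short proofs.

**Lemma 2.** *(a) Let $b\le k$ and $\ell\le2^k$. There is a map $\varphi_b:\{0,1\}^\ell\times\{0,1\}^{4k}\to\{0,1\}^b$ such that, for $s\ne s'$ and uniform $a$,*

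$$\Pr[\varphi_b(s,a)=\varphi_b(s',a)]\le2^{1-b}.$$

*(b) Let $\ell,q\ge1$ and $D=400\ell$. There are maps $e_1,\dots,e_D:\{0,1\}^\ell\to\mathbb Z_q$ with the following property. If all atoms of a random string $w$ have mass at most $1/(400q)$, then the distance of $e_y(w)$ from uniform, averaged over $y\in[D]$, is at most $1/20$.*

*Proof.* (a) Write $a=(\alpha,\beta)\in\mathbb F_{2^{2k}}^2$, and take the first $b$ bits of $\beta\sum_{j<\ell}s_j\alpha^j$. The polynomials of $s$ and $s'$ agree at $\alpha$ with probability at most $2^{-k}\le2^{-b}$. When they do not, the difference of the two outputs is uniform.

(b) Every such law is a mixture of uniform laws on sets of size $400q$, so it suffices to treat these. Choose all values $e_y(w)$ independently and uniformly. Fix a set of size $400q$ and a test $T\subseteq[D]\times\mathbb Z_q$. By Hoeffding's inequality, the fraction of pairs $(w,y)$ with $(y,e_y(w))\in T$ exceeds its mean by more than $1/20$ with probability at most $e^{-2qD}$. There are at most $2^{400q\ell}2^{qD}=2^{2qD}$ choices of the set and the test, so a union bound applies. □

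**Parameters.** Let $T_m=\exp_{m-1}(n)$ and $\ell(r,m)=4^{t+2-r}T_m$. Each sensor observes a string of $\ell(1,h)$ bits, and $\mu$ denotes the uniform law of $X$. Set

$$W=(Nn)^{t+2},\qquad\delta=\frac1{10W},\qquad D=400\,\ell(1,1),\qquad q=\frac{10N^2WD}{\delta},$$

$$L=\log\frac{400q}{\delta},\qquad L_r=(N+1)^{t+1-r}L\quad(0\le r\le t+1).$$

Thus $L_{r-1}-NL_r=L_r$. The numbers $W,D,q$ and $1/\delta$ are polynomial in $n$, and $L_0=O(\log n)$. We take $n\ge\max(N,t+1)$ so large that

$$L_0+t\log(4/\delta)<3n.\tag{3}$$

**Paths.** Put $m_0=h$ and $S_1=[N]$. A *path* of length $d\in\{0,\dots,t+1\}$ is a sequence $(i_1,m_1),\dots,(i_d,m_d)$ with $h>m_1\ge\dots\ge m_d\ge1$ and $i_r\in S_r$, where

$$S_{r+1}=\begin{cases}(S_r\setminus\{i_r\})\cup\{i_{r-1}\},&\text{if }m_r=m_{r-1}<N,\\ S_r\setminus\{i_r\},&\text{otherwise.}\end{cases}$$

By induction, $i_r\notin S_{r+1}$. There are at most $W$ paths in total.

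**Lemma 3.** *Every path of length $d\le t$ has $|S_{d+1}|\ge2$.*

*Proof.* Each step lowers $|S_r|$ by at most one, which settles the case $t\le N-2$. If $h=N-1$, all levels are below $N$, so $|S_r|$ falls only when $m_r<m_{r-1}$. Since $m_0=N-1$ and $m_d\ge1$, this happens at most $N-2$ times. □

**Strings along a path.** For a fixed path we define *candidates* $v^r_{j,m}$, *seeds* $a_r$ and *sources* $s^r_j$. At step $r\le t+1$ there is one candidate, of length $\ell(r,m)$, for each $j\in S_r$ and each level $1\le m\le m_{r-1}$.

The candidate $v^1_{j,m}$ consists of the first $\ell(1,m)$ bits of $X_j$. For $r\ge1$, let

$$a_r=v^r_{i_r,m_r},\qquad s^r_j=\begin{cases}s^{r-1}_j,&m_r=m_{r-1},\\ v^r_{j,m_r+1},&m_r<m_{r-1},\end{cases}\qquad j\in S_r\cup S_{r+1}.$$

For $r\le t$, let

$$v^{r+1}_{j,m}=\varphi_{\ell(r+1,m)}(s^r_j,a_r),\qquad j\in S_{r+1},\ m\le m_r.\tag{4}$$

Lemma 2(a) applies in (4) with $k=|a_r|/4=\ell(r+1,m_r)\ge4T_{m_r}$. Indeed, $s^r_j$ is a candidate of level $m_r+1$, so its length is at most $4^{t+1}2^{T_{m_r}}\le2^k$.

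Both $v^r_{j,m}$ and $s^r_j$ are functions of $X_j$ and $a_{<r}$. In particular, fixing $a_{\le r}$ restricts $X$ to a box. This gives a fact that we use repeatedly:

$$\text{under }\mu,\text{ the observations are independent given }(G_{r'},a_{\le r}),\text{ for all }r',r.\tag{5}$$

**The distribution.** Let $p$ be a path of length $d\le t$. By Lemma 3, we can let $j<j'$ be the two smallest elements of $S_{d+1}$. Put $w_p=v^{d+1}_{j,1}$ and $w'_p=v^{d+1}_{j',1}$, padded with zeros to length $\ell(1,1)$. For each $y\in[D]$, choose $c_{p,y}\in\mathbb Z_q$ so that the set

$$E_{p,y}=\{x:\ e_y(w_p)=e_y(w'_p)+c_{p,y}\}$$

has $\mu(E_{p,y})\le1/q$. This is possible because the $q$ choices partition the space. The union $E$ of all the sets $E_{p,y}$ satisfies

$$\mu(E)\le WD/q=\delta/(10N^2).\tag{6}$$

The laws under the two hypotheses, and their priors, are given by

$$P_1=\mu,\qquad P_2(x)=\frac{1+\mathbf 1_E(x)}{1+\mu(E)}\,\mu(x),\qquad\frac{\pi_2}{\pi_1}=\frac23\big(1+\mu(E)\big).\tag{7}$$

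Hence $1/2\le P_2/\mu\le2$, $\pi_1\ge3/7$ and $\pi_2\ge2/5$. Moreover,

$$\mathrm{TC}(X|C)\le\mathrm{KL}(P_2\|\mu)\le P_2(E)\ln2\le1/n.$$

## VI. Analysis of the Hard Problem

Fix a $t$-round protocol of cost at most $T_h$. Let

$$\eta_0=\mu(E\mid G),\qquad\eta_j=\mu(E\mid G,X_j).$$

A point $x$ is *quiet* if $\eta_j\le1/(10N)$ at $x$ for all $j\in[N]$. At a quiet point, every sensor considers $E$ unlikely after the exchange. We will show that many cells contain a large box of quiet points that nevertheless lies inside $E$.

**Surprisal.** For functions $V,Z$ of $X$, let $\sigma(V|Z)$ be the function

$$x\mapsto-\log\mu\big(V=V(x)\mid Z=Z(x)\big).$$

For any further function $Y$,

$$\sigma(V|Z,Y)\ge\sigma(V|Z)-\sigma(Y|Z)\quad\text{at every point},\tag{8}$$

$$\mu\big\{\sigma(V|Z,Y)>\sigma(V|Z)+\log(1/\delta)\big\}\le\delta.\tag{9}$$

Inequality (8) follows from $\mu(v|z,y)\le\mu(v|z)/\mu(y|z)$. Inequality (9) is Markov's inequality, since $\mu(V|Z)/\mu(V|Z,Y)$ has mean at most 1.

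On a fixed path, call the seed $a_r$ *fresh* at $x$ if

$$\sigma(a_r|G_{r-1},a_{<r})\ge|a_r|-(r-1)\log(4/\delta).$$

The seed $a_1$ is uniform, and therefore always fresh. The next lemma shows that freshness passes from one round to the next, unless the new seed gives away its source.

**Lemma 4.** *Fix a path of length $r+1$, where $1\le r\le t$. Let $j=i_{r+1}$ and $s=s^r_j$. The following event has $\mu$-probability at most $\delta$: the seed $a_r$ is fresh, $\sigma(s|G_r,a_{\le r+1})\ge1$, and $a_{r+1}$ is not fresh.*

*Proof.* Condition on $(G_{r-1},a_{<r})$. By (5), the observations are independent. The seed $a_r$ is a function of $X_{i_r}$, and $i_r\ne j$. The source $s$ and the round-$r$ message of sensor $j$ are functions of $X_j$. Let $\nu$ be the law of $s$ given that message. By independence, $\nu$ is also the law of $s$ given $(G_r,a_{\le r})$.

Let $b=|a_{r+1}|$, and define

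$$\xi=\sum_{s'\ne s}\nu(s')\,\mathbf 1\{\varphi_b(s',a_r)=\varphi_b(s,a_r)\}.$$

Then

$$2^{-\sigma(a_{r+1}|G_r,a_{\le r})}=\nu(s)+\xi,\qquad2^{-\sigma(s|G_r,a_{\le r+1})}=\frac{\nu(s)}{\nu(s)+\xi}.$$

Each fresh value of $a_r$ has probability at most $(4/\delta)^{r-1}2^{-|a_r|}$, and $a_r$ is independent of $(s,\nu)$. So Lemma 2(a) gives

$$\mathbb E\big[\xi\,\mathbf 1\{a_r\text{ fresh}\}\big]\le(4/\delta)^{r-1}2^{1-b}.$$

On the event in the statement, $\nu(s)\le\xi$ and $\nu(s)+\xi>(4/\delta)^r2^{-b}$. Hence $\xi>\delta^{-1}(4/\delta)^{r-1}2^{1-b}$, and Markov's inequality completes the proof. □

**Typical points.** For a path $p$ of length $d\le t$, let $F_p$ be the set of quiet points at which

$$\sigma(w_p|G,a_{\le d})\ge L\quad\text{and}\quad\sigma(w'_p|G,a_{\le d})\ge L.$$

A point is *typical* if it lies in none of the following events.

- (B1) $\sigma(G)>T_h+\log(1/\delta)$.
- (B2) The point is not quiet.
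- (B3) For some path of length $r+1\ge2$, the event of Lemma 4 occurs.
- (B4) For some path of length $r+1\ge2$, with $s=s^r_{i_{r+1}}$, we have $\sigma(s|G,a_{\le r+1})>\sigma(s|G_r,a_{\le r+1})+\log(1/\delta)$.
- (B5) For some path $p$ of length $d\le t$, the point lies in $F_p$ and $\mu(F_p|G,a_{\le d})<\delta$.

Event (B1) has probability at most $\delta$, because there are at most $2^{T_h}$ transcripts. The same bound holds for (B2), by (6) and Markov's inequality. For each fixed path, each of (B3)–(B5) has probability at most $\delta$. This is Lemma 4 for (B3), it is (9) for (B4), and it follows by conditioning on $(G,a_{\le d})$ for (B5). The total is at most $5W\delta=1/2$, so at least half of all points are typical.

For a typical point, Algorithm 1 finds a path whose dependency the protocol has left in place. Each surprisal in the algorithm refers to the strings of a fixed path and is evaluated at $x$. We never condition on the algorithm's choices.

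> **Algorithm 1** Finding a path for a typical point $x$
>
> - Start with the empty path.
> - For $r=1,\dots,t+1$:
>   - Call a candidate $v^r_{j,m}$ *disclosed* if $\sigma(v^r_{j,m}|G,a_{<r})\le\min(m,N)\,L_r$.
>   - If no candidate is disclosed, return the current path.
>   - Otherwise, take a disclosed candidate with the largest $m$, and set $(i_r,m_r)=(j,m)$.

**Lemma 5.** *For typical $x$, Algorithm 1 returns a path $p$ of length $d\le t$ such that $x\in F_p$ and $\sigma(a_{\le d}|G)\le L_0$.*

*Proof.* *The first step is valid.* By (8), (B1) and (3),

$$\sigma(X_j|G)\ge4T_h-T_h-\log(1/\delta)>L_0\ge NL_1 .$$

So no candidate of level $h$ is disclosed, and the algorithm builds a valid path. Every chosen seed satisfies

$$\sigma(a_r|G,a_{<r})\le\min(m_r,N)L_r\le NL_r.\tag{10}$$

*The sources stay hidden.* We claim that after each completed step $r\le t$,

$$\sigma(s^r_j|G,a_{\le r})\ge L_r\quad\text{for all }j\in S_{r+1},\text{ and also for }j=i_r\text{ if }m_r<N.\tag{11}$$

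Suppose first that $m_r<m_{r-1}$, which includes the case $r=1$. Then $s^r_j=v^r_{j,m_r+1}$ is not disclosed, by the maximality of $m_r$. That is,

$$\sigma(s^r_j|G,a_{<r})>\min(m_r+1,N)L_r.$$

If $j\ne i_r$, then conditioning on $a_r$ leaves this surprisal unchanged, by (5). If $j=i_r$ and $m_r<N$, then (8) and (10) leave at least $(m_r+1)L_r-m_rL_r=L_r$.

Suppose next that $m_r=m_{r-1}$, so that $s^r_j=s^{r-1}_j$. Each $j$ in (11) either lies in $S_r$, or equals $i_{r-1}$ with $m_{r-1}<N$. In both cases (11) holds for $j$ at step $r-1$. By (8) and (10), the surprisal is now at least $L_{r-1}-NL_r=L_r$. This proves (11).

*The seeds stay fresh.* Suppose that $a_r$ is fresh and that the algorithm chooses $a_{r+1}$. Let $s=s^r_{i_{r+1}}$. By (8), (10) and (11),

$$\sigma(s|G,a_{\le r+1})\ge L_r-NL_{r+1}=L_{r+1}\ge1+\log(1/\delta).$$

Since $x$ avoids (B4), we get $\sigma(s|G_r,a_{\le r+1})\ge1$. Since $x$ avoids (B3), the seed $a_{r+1}$ is fresh. By induction, all chosen seeds are fresh.

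*The algorithm stops.* Suppose that it chooses $a_{t+1}$. As $G_t=G$, freshness and (3) give

$$\sigma(a_{t+1}|G,a_{\le t})\ge4n-t\log(4/\delta)>L_0\ge NL_{t+1},$$

which contradicts (10).

The algorithm therefore returns a path $p$ of length $d\le t$, and no candidate is disclosed at step $d+1$. In particular, $w_p$ and $w'_p$ have surprisal above $L_{d+1}\ge L$. Since $x$ is quiet, $x\in F_p$. Finally, (10) gives

$$\sigma(a_{\le d}|G)\le\sum_{r\le d}NL_r=\sum_{r\le d}(L_{r-1}-L_r)\le L_0.\qquad\square$$

**Lemma 6.** *Let $\rho=\delta2^{-L_0}/(2q^2)$. Every cell $\Gamma$ that contains a typical point also contains a box $A'\subseteq E$ of quiet points with $\mu(A'|\Gamma)\ge\rho$.*

*Proof.* Let $x\in\Gamma$ be typical, and let $p$ be its path from Lemma 5. Put

$$\Gamma'=\Gamma\cap\{a_{\le d}=a_{\le d}(x)\},\qquad A=\Gamma'\cap F_p .$$

The set $\Gamma'$ is a box with $\mu(\Gamma'|\Gamma)\ge2^{-L_0}$. Within $\Gamma'$, each condition in the definition of $F_p$ involves only one observation, so $A$ is also a box. Since $x$ avoids (B5), we have $\mu(A|\Gamma')\ge\delta$.

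Under $\mu(\cdot|A)$, the strings $w_p$ and $w'_p$ are independent, and their atoms have mass at most $2^{-L}/\delta=1/(400q)$. By Lemma 2(b), there is a $y$ for which the distances of $e_y(w_p)$ and $e_y(w'_p)+c_{p,y}$ from uniform add up to at most $1/10$. The two laws then overlap in mass at least $0.9$. So some $z\in\mathbb Z_q$ has probability at least $0.9/q$ under both. The box

$$A'=A\cap\{e_y(w_p)=z\}\cap\{e_y(w'_p)+c_{p,y}=z\}$$

lies in $E_{p,y}$, consists of quiet points, and has $\mu(A'|A)\ge0.81/q^2$. □

*Proof of Theorem 4.* The cells of Lemma 6 have total mass at least $1/2$ under $\mu$, and hence at least $1/4$ under $P_2$. In each of them, let $U_i$ indicate whether $X_i$ lies in the $i$-th side of $A'$. In all other cells, let $U_i=0$.

By (7), at every $x\in A'$,

$$\frac{P_2(x|G)}{\mu(x|G)}=\frac2{1+\eta_0},\qquad\frac{\tilde P_2(x|G)}{\mu(x|G)}=\prod_{j=1}^N\frac{1+\eta_j}{1+\eta_0}\le\frac{e^{0.1}}{1+\eta_0}.\tag{12}$$

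So the conditional probabilities of $A'$ in the two models differ by at least $(2-e^{0.1})\rho/2\ge0.44\rho$. Comparing the probabilities of the event $\{C=2,\ U_1=\dots=U_N=1\}$ gives

$$\Delta_1(G)\ge\tfrac25\cdot\tfrac14\cdot0.44\rho\ge\rho/25 .$$

For the second claim, (7) and (12) show that the posterior odds of hypothesis 2 on $A'$ are at most $\frac23e^{0.1}<1$ in the independent model. The naive Bayes detector therefore decides 1 on all of $A'$. The true odds there are $4/3$. Deciding 2 instead lowers the error probability by $\pi_1\mu(A')/3$ in each such cell, and by at least $\rho/14$ in total.

Finally, $\rho/25\ge n^{-K}$ for some $K=K(N,t)$, by the choice of parameters. □

*Proof of Theorem 1.* Theorem 2 gives all the upper bounds. Theorem 3 gives the lower bounds for $t=\infty$ and for $N=2$. For $N\ge3$ and finite $t$, apply Theorem 4 with the largest $n$ such that $n^{-K}>\epsilon$. For small $\epsilon$ we have $1/n\le J$, and $\Delta_B\ge\Delta_1$ always holds. Hence $R_t(\epsilon)>\exp_{h-1}(n)$. This is at least $\mathrm{twr}(n)$ when $t\le N-2$, and it equals $\exp_{N-2}(n)$ otherwise. □

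**Observation.** The lower bounds are worst-case statements about conditioning on the whole exchange, as proposed in [1]. They do not exclude cheaper protocols for special families of distributions, or detectors that avoid the independent model. We have not determined the exponents hidden in $\epsilon^{-\Theta(1)}$. For $N\ge3$, Theorems 2 and 4 show that the number of rounds needed for polynomial cost is unbounded and is $O(\epsilon^{-2})$; its exact growth remains open.
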